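# A counting proof of the variance theorem for projected quantum kernels with alternating layered ansatzes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projected quantum kernels compare data through reduced density matrices, and they are useful only if their values do not concentrate exponentially. For alternating layered ansatzes, Suzuki and Li bounded the variance of these kernels from below in terms of circuit depth, block size and purities of the initial state. In this work, we give a short proof of their theorem that evaluates no Haar integral. It follows a single quantity, the squared length of the Bloch vector of a subsystem, whose change under a random block is found by counting Pauli strings. The proof gives the exact variance for every depth, position and initial state, and it identifies the coefficients that the original statement leaves unspecified.

## 1 Introduction

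Quantum kernel methods encode data into quantum states and pass the overlaps of these states to a classical learning algorithm [1]. One obstacle to their use is the vanishing similarity issue, also called exponential concentration [2, 3]. When the variance of a kernel is exponentially small in the number of qubits, its values cannot be told apart with a feasible number of measurements.

Projected quantum kernels [4] address this by comparing small subsystems only. Suzuki and Li [5] analyzed them for alternating layered ansatzes (ALAs) whose blocks are independent 2-designs. Their main theorem gives the expectation value and a lower bound on the variance, and it shows that shallow circuits with product initial states avoid the issue. The proof evaluates two-copy Haar integrals in six overlap configurations and works out depths one, two and three. The formula for general depth is then stated with unspecified coefficients. We know of no other written proof of the theorem.

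Work on random circuits offers a more systematic route. Two-copy integration gives a local update rule for average purities [6], which on a line becomes a walk of domain walls [7]. For a finite interval, one sums over walls that survive and walls that annihilate [8, 9]. Ref. [10] solves the walk for arbitrary initial states and a subsystem at the boundary. A biased form of the walk was introduced in Ref. [11], and Napp [12] used it to simplify barren plateau bounds of Ref. [13] for a product input. One can also follow Pauli strings, which a 2-design decorrelates and mixes uniformly [14, 15]. Closest to our method, Müller, Dahlsten and Vedral [16] obtained the average purity after one global random unitary by comparing the numbers of local and global Pauli strings.

In this work, we apply the counting idea of Ref. [16] to one block of a larger circuit and show that it proves the whole theorem. To be more specific, we replace the purity of a subsystem by the squared length of its Bloch vector. This measures the distance from the completely mixed state, which also appears in the bounds of Ref. [13]. The choice removes three steps from the original proof and from the domain-wall route:

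- The Weingarten formula and the doubled Hilbert space are not needed. Only invariance of the Haar measure is used.
- One identity covers every overlap between a block and a subsystem.
- The empty subsystem contributes zero, so there is no sum over annihilated walls to evaluate and cancel against the completely mixed value.

The Pauli symmetries and the resulting biased walk are known from the works above. Our contribution is the short, self-contained derivation of the kernel theorem.

The paper proceeds as follows. Section 2 defines the kernel and the circuits. Section 3.1 states the results, and Section 3.2 checks them against the small-depth formulas of Ref. [5]. Section 4 concludes, and all proofs are in the appendices.

## 2 Preliminary

We first write the kernel in the Pauli basis and then fix the circuit model.

### 2.1 Quantum kernel methods

For an $n$-qubit state $\sigma$ and a set $h$ of $|h|$ qubits, let $\sigma_h=\mathrm{Tr}_{\bar h}[\sigma]$ be the reduced state on $h$. Two data points are encoded as

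$$
\rho=U(\boldsymbol x,\boldsymbol\theta)\rho_0U^\dagger(\boldsymbol x,\boldsymbol\theta),\qquad
\rho'=U(\boldsymbol x',\boldsymbol\theta)\rho_0U^\dagger(\boldsymbol x',\boldsymbol\theta).
$$

The projected quantum kernel on a set $S_\kappa$ of $n_\kappa\ge1$ qubits is

$$
k^{(\kappa)}=\mathrm{Tr}\big[\rho_{S_\kappa}\,\rho'_{S_\kappa}\big].
$$

Let $\mathcal P_h$ be the set of the $4^{|h|}-1$ non-identity Pauli strings that act trivially outside $h$. Orthogonality of Pauli strings gives

$$
2^{|h|}\,\mathrm{Tr}[\sigma_h\sigma'_h]-1=\sum_{P\in\mathcal P_h}\mathrm{Tr}[P\sigma]\,\mathrm{Tr}[P\sigma']. \tag{1}
$$

The case $\sigma'=\sigma$ defines the squared Bloch length

$$
N_\sigma(h)=2^{|h|}\,\mathrm{Tr}[\sigma_h^2]-1=\sum_{P\in\mathcal P_h}\mathrm{Tr}[P\sigma]^2. \tag{2}
$$

The first expression shows that $N_\sigma(h)$ is unchanged by a unitary acting entirely inside or entirely outside $h$. It also shows that $N_\sigma(h)$ vanishes when $\sigma_h$ is completely mixed, and takes its largest value $2^{|h|}-1$ when $\sigma_h$ is pure. The second expression shows that $N_\sigma(h)$ is nondecreasing in $h$, with $N_\sigma(\emptyset)=0$.

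### 2.2 Setting in our analysis

Let $n=m\zeta$ with $m$ even, and put $D=2^m$. Divide the qubits into $2\zeta$ consecutive *cells* of $m/2$ qubits each. The ALA has $L$ layers of $m$-qubit blocks. Odd layers act on the cell pairs $\{1,2\},\{3,4\},\dots$, and even layers act on $\{2,3\},\{4,5\},\dots$. In even layers, the two end cells are either idle (open chain) or joined by one more block (ring). We allow both, and we identify a block with the set of qubits on which it acts.

As in Ref. [5], all blocks of the two circuits are mutually independent 2-designs, meaning that they reproduce the first and second moments of the Haar measure. The set $S_\kappa$ lies in one block $B$ of the last layer. The initial state $\rho_0$ is arbitrary and may be mixed. We write $\langle\cdot\rangle$ for the average over blocks.

Our formula uses a random set that moves backward through the circuit. Say that a block is *split* by a set of cells if exactly one of its two cells lies in the set.

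> Start from $H_L=B$. For $d=L-1,\dots,1$, obtain $H_d$ from $H_{d+1}$ as follows. Each block of layer $d$ that is split by $H_{d+1}$ is independently added to the set with probability $1/(D+1)$, and removed from it otherwise.

We call $(H_L,\dots,H_1)$ a *history*, write $\mathbb E$ for the average over histories, and put $\pi_h=\Pr[H_1=h]$.

If every split block is added, then $H_1$ is the light-cone $C$ of $B$ in the first layer, which has at most $L$ blocks. Let $\mathcal J$ be the family of nonempty unions of consecutive first-layer blocks in $C$. This family is written $P(S_{(k_u,1)}:S_{(k_l,1)})$ in Ref. [5]. Each step changes a run of consecutive cells only at its ends, and $H_d$ splits no block of layer $d$. Hence $H_1$ is empty or belongs to $\mathcal J$.

We call $B$ a *bulk* block if its light-cone grows by one cell at both ends in every layer. On a ring, we take this to mean $L<\zeta$.

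## 3 Results

We state the results first and then compare them with the explicit cases in Ref. [5].

### 3.1 Main results

We begin with the case of one global block, which is Proposition 1 of Ref. [5]. It is proved in Appendices B.1 and B.2.

**Proposition 1.** *If $\rho_0$ is pure and the two circuits are independent $n$-qubit 2-designs, then*

$$
\langle k^{(\kappa)}\rangle=2^{-n_\kappa},\qquad
\mathrm{Var}[k^{(\kappa)}]=\frac{1-4^{-n_\kappa}}{(2^n+1)^2}.
$$

Next we turn to ALAs. The expectation value and part (b) below form Theorem 1 of Ref. [5], and the other assertions sharpen it. The proof is in Appendices B.1–B.3.

**Theorem 1.** *In the setting of Section 2.2, the following hold.*

*(a) The expectation value is $\langle k^{(\kappa)}\rangle=2^{-n_\kappa}$, and*

$$
\mathrm{Var}[k^{(\kappa)}]=\frac{1-4^{-n_\kappa}}{(4^m-1)^2}\Big(\sum_{h\in\mathcal J}\pi_hN_{\rho_0}(h)\Big)^2. \tag{3}
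$$

*(b) There are coefficients $t_h,c_\tau>0$, independent of $\rho_0$, such that*

$$
\mathrm{Var}[k^{(\kappa)}]\ge\frac{2^{2m(L-1)}\,(2^{2n_\kappa}-1)}{(2^{2m}-1)^2\,(2^m+1)^{4(L-1)}\,2^{2n_\kappa}}\,F(\rho_0,L), \tag{4}
$$

*where*

$$
F(\rho_0,L)=\Big(2^m\sum_{h\in\mathcal J}t_h\,\mathrm{Tr}[\rho_{0,h}^2]-\sum_{\tau=0}^{L-1}\frac{c_\tau}{2^{m\tau}}\Big)^2. \tag{5}
$$

*Moreover, $F(\rho_0,L)=0$ if $\rho_{0,h}$ is completely mixed for every $h\in\mathcal J$.*

*(c) For a bulk block, Eq. (4) is an equality when $t_h$ is the number of histories ending at $h$ and $c_\tau=\sum_{|h|=(\tau+1)m}t_h$. For any other block, it can be made an equality by allowing some coefficients to vanish.*

Ref. [5] also draws conclusions about product states and about the position of $S_\kappa$. We obtain these with explicit constants in Appendix B.4.

**Corollary 1.** *The variance and $F(\rho_0,L)$ are maximal when $\rho_0$ is a product of pure single-qubit states. For such a state, at every depth and position,*

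$$
\mathrm{Var}[k^{(\kappa)}]\ge\frac{1-4^{-n_\kappa}}{(2^m+1)^2}\,2^{-2m(L-1)}. \tag{6}
$$

*If $B$ is an outermost block of the last layer of an open chain, then also*

$$
\mathrm{Var}[k^{(\kappa)}]\ge\frac{1-4^{-n_\kappa}}{(2^m+1)^4}\,2^{-m(L-1)}. \tag{7}
$$

For fixed $m$, these are the scalings $\Omega(2^{-2mL})$ and $\Omega(2^{-mL})$ of Ref. [5].

### 3.2 Explicit examples

#### 3.2.1 Dependence on circuit depth

In the bulk, each step makes the set grow by one block, shrink by one block, or shift by one cell in either direction. Counting histories gives the following coefficients.

| $L$ | $t_h$, one block | $t_h$, two blocks | $t_h$, three blocks | $c_0,c_1,\dots$ |
|---|---|---|---|---|
| 1 | 1 | | | 1 |
| 2 | 1, 1 | 1 | | 2, 1 |
| 3 | 1, 3, 1 | 2, 2 | 1 | 5, 4, 1 |

For instance, the entry 3 counts two opposite shifts in either order, and growth followed by shrinking. All entries agree with those obtained by integration in Appendix B.2 of Ref. [5].

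#### 3.2.2 Dependence on position

Take $L=3$ and $B=\{1,2\}$ on an open chain with $\zeta\ge2$. Only one end of the set moves, and

$$
\pi_{\{1,2\}}=\frac{2D}{(D+1)^2},\qquad \pi_{\{1,2,3,4\}}=\frac1{(D+1)^2}.
$$

Substitution into Eq. (3) reproduces the three-layer edge formula in the same appendix.

## 4 Discussion & Conclusion

We derived the theorem of Suzuki and Li from one counting identity for the squared Bloch length. In Eq. (3), the circuit determines the probabilities $\pi_h$, and the initial state determines the nonnegative numbers $N_{\rho_0}(h)$. No cancellation is possible, so the variance is zero exactly when the initial state is completely mixed on the light-cone. For pure product states, fixed $m$ and $L=O(\log n)$, the variance is at least inverse polynomial in $n$.

The counting identity does not refer to geometry, so it applies to any arrangement of independent 2-design blocks. On the other hand, we have kept the modeling assumptions of Ref. [5]. Circuits whose blocks are correlated through shared data or parameters need a separate analysis.

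---

Appendix A describes the action of one random block, and Appendix B deduces the results of Section 3.1. No result from the references is assumed.

## A Preliminaries

In both lemmas, $\sigma$ is a fixed $n$-qubit state, $W$ is a 2-design on a nonempty set $S$ of qubits, and $a_P=\mathrm{Tr}[PW\sigma W^\dagger]$. The first lemma is the standard Pauli mixing property [14, 15]. The second is a local version of the count in Ref. [16].

**Lemma 1.** *Let $P,Q\in\mathcal P_S$ be distinct, and let $R$ be a Pauli string on the complement of $S$, possibly the identity. Then*

$$
\langle a_P\rangle=0,\qquad \langle a_Pa_Q\rangle=0,\qquad \langle a_{PR}^2\rangle=\langle a_{QR}^2\rangle .
$$

*Proof.* Only first and second moments occur, so we may take $W$ to be Haar random. The averages are then unchanged by $W\mapsto VW$ for any fixed unitary $V$ on $S$. This substitution replaces $P$ and $Q$ by $V^\dagger PV$ and $V^\dagger QV$, and it fixes $R$.

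Taking $V$ to be a Pauli string that anticommutes with $P$ reverses the sign of $a_P$. Taking one that anticommutes with $PQ$ reverses the sign of $a_Pa_Q$. Finally, $P$ and $Q$ both have eigenvalues $\pm1$ with equal multiplicities, so some $V$ satisfies $V^\dagger PV=Q$. ∎

**Lemma 2.** *For every set $h$ of qubits,*

$$
\langle N_{W\sigma W^\dagger}(h)\rangle=p\,N_\sigma(h\cup S)+(1-p)\,N_\sigma(h\setminus S),
\qquad p=\frac{4^{|h\cap S|}-1}{4^{|S|}-1}. \tag{8}
$$

*Proof.* Write $N=N_{W\sigma W^\dagger}$, and let $R$ run over all Pauli strings on $h\setminus S$, including the identity. By Eq. (2),

$$
N(h)-N(h\setminus S)=\sum_R\sum_{P\in\mathcal P_{h\cap S}}a_{PR}^2,
\qquad
N(h\cup S)-N(h\setminus S)=\sum_R\sum_{P\in\mathcal P_S}a_{PR}^2 .
$$

By Lemma 1, $\langle a_{PR}^2\rangle$ does not depend on $P$. The average of the first sum is therefore $|\mathcal P_{h\cap S}|/|\mathcal P_S|=p$ times the average of the second. Since $W$ acts inside $h\cup S$ and outside $h\setminus S$, the function $N$ equals $N_\sigma$ on these two sets. ∎

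## B Vanishing similarity issue in projected quantum kernels

From now on, $a_P=\mathrm{Tr}[P\rho]$ and $a'_P=\mathrm{Tr}[P\rho']$. The blocks of a layer commute, so we may regard the block on $B$ as acting last. Conditioning on all other blocks shows that Lemma 1, with $S=B$, holds for each of these two families.

### B.1 Expectation value

By Eq. (1),

$$
k^{(\kappa)}=2^{-n_\kappa}\Big(1+\sum_{P\in\mathcal P_{S_\kappa}}a_Pa'_P\Big). \tag{9}
$$

The two circuits are independent and $\langle a_P\rangle=0$. Hence $\langle k^{(\kappa)}\rangle=2^{-n_\kappa}$.

### B.2 Variance

By Lemma 1, the $4^m-1$ variables $a_P$ with $P\in\mathcal P_B$ are uncorrelated and have equal second moments. Their squares add up to $N_\rho(B)$. The same holds for $\rho'$, so Eq. (9) gives

$$
\mathrm{Var}[k^{(\kappa)}]
=4^{-n_\kappa}\sum_{P,Q\in\mathcal P_{S_\kappa}}\langle a_Pa_Q\rangle\langle a'_Pa'_Q\rangle
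=(1-4^{-n_\kappa})\,\frac{\langle N_\rho(B)\rangle\,\langle N_{\rho'}(B)\rangle}{(4^m-1)^2}. \tag{10}
$$

For one global block and a pure initial state, $m=n$ and $N_\rho(B)=N_{\rho'}(B)=2^n-1$. This proves Proposition 1.

For the ALA, apply Lemma 2 to $\langle N_\rho(B)\rangle$ one block at a time, from the last to the first, each time conditioning on the earlier blocks. A block that is disjoint from the current set or contained in it leaves the set unchanged. This covers the whole last layer. A split block is added with weight

$$
p=\frac{D-1}{D^2-1}=\frac1{D+1}
$$

and removed with weight $1-p$. These are the transition probabilities of Section 2.2. Since $N_{\rho_0}(\emptyset)=0$, we obtain

$$
\langle N_\rho(B)\rangle=\mathbb E\,N_{\rho_0}(H_1)=\sum_{h\in\mathcal J}\pi_hN_{\rho_0}(h). \tag{11}
$$

The same formula holds for $\rho'$. Substituting both into Eq. (10) proves Theorem 1(a).

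### B.3 Coefficients

It remains to write Eq. (3) in the form of Eq. (4). Put $\gamma=\big(D/(D+1)^2\big)^{L-1}$ and

$$
t_h=\frac{2^{|h|}\pi_h}{D\gamma},\qquad c_\tau=\sum_{h\in\mathcal J:\ |h|=(\tau+1)m}t_h. \tag{12}
$$

By Eq. (2),

$$
\sum_{h\in\mathcal J}\pi_hN_{\rho_0}(h)
=\gamma\Big(D\sum_{h\in\mathcal J}t_h\,\mathrm{Tr}[\rho_{0,h}^2]-\sum_{\tau=0}^{L-1}\frac{c_\tau}{D^\tau}\Big). \tag{13}
$$

Thus Eq. (3) is Eq. (4) with equality and with nonnegative coefficients. The left side of Eq. (13) vanishes when every $\rho_{0,h}$ is completely mixed, and hence so does $F$.

*Bulk blocks.* In each layer, a nonempty set grows, shifts in a given direction, or shrinks, with respective probabilities

$$
\frac1{(D+1)^2},\qquad\frac D{(D+1)^2},\qquad\frac{D^2}{(D+1)^2}.
$$

A history ending in $\tau+1$ blocks has $\tau$ more growing steps than shrinking steps, so its probability is $\gamma D^{-\tau}$. By Eq. (12), $t_h$ is therefore the number of histories ending at $h$.

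This number is positive. Suppose that $h$ leaves out $i$ blocks at the top of $C$ and $j$ at the bottom. Then $\tau+i+j=L-1$, and $h$ is reached by $\tau$ growing steps, $i$ downward shifts and $j$ upward shifts. Every size from $1$ to $L$ blocks occurs, so all $c_\tau$ are positive too.

*Other blocks.* Here some coefficients in Eq. (12) may vanish, but $\pi_C>0$. To make them positive, redistribute the weight $\pi_C$ evenly over $\mathcal J$ before applying Eqs. (12) and (13). Since $0\le N_{\rho_0}(h)\le N_{\rho_0}(C)$, the sum in Eq. (3) stays nonnegative and does not increase. This gives Eq. (4) with all $t_h>0$.

The $c_\tau$ enter $F$ only through the positive number $\sum_\tau c_\tau D^{-\tau}$. Sharing it equally among its $L$ terms makes every $c_\tau$ positive without changing $F$. This completes the proof of Theorem 1. ∎

### B.4 Product initial states

A pure product state has $N_{\rho_0}(h)=2^{|h|}-1$ for every $h$, which is the largest possible value. By Eqs. (3) and (13), it maximizes both the variance and $F$.

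Put $q=\sqrt D$. Just before a split block is added or removed, the current set $h$ satisfies $y=2^{|h|}\ge q$. The choice replaces $y$ by $qy$ with probability $1/(q^2+1)$, and by $y/q$ otherwise. The new mean of $y-1$ is

$$
\frac{2qy}{q^2+1}-1=\frac{y-1}q+\frac{q-1}q\Big(\frac{(q+1)y}{q^2+1}-1\Big)\ \ge\ \frac{y-1}q .
$$

Each choice therefore retains at least a fraction $1/q$ of $N_{\rho_0}(h)$ on average. The starting value is $D-1$, and there are at most two choices per layer. Hence $\mathbb E\,N_{\rho_0}(H_1)\ge(D-1)D^{-(L-1)}$, and Eq. (3) gives Eq. (6).

For an outermost block of an open chain, we may assume by symmetry that $B=\{1,2\}$ if $L$ is odd and $B=\{2,3\}$ if $L$ is even. A set of the form $\{1,\dots,j\}$ keeps this form or becomes empty, and it involves at most one choice per layer. For odd $L$, the set starts in this form. For even $L$, treat the block $\{1,2\}$ of layer $L-1$ first. With probability $1/(D+1)$ it is added, giving $\{1,2,3\}\supset B$, after which at most $L-1$ choices remain. In both cases,

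$$
\mathbb E\,N_{\rho_0}(H_1)\ge\frac{D-1}{D+1}\,q^{-(L-1)}.
$$

Eq. (3) now gives Eq. (7), which proves Corollary 1. ∎

### B.5 Variance of the linear projected quantum kernel

We close with a remark that is not needed for Theorem 1. Let the sets $S_\kappa$ be pairwise disjoint, each inside a last-layer block, and take $P\in\mathcal P_{S_\kappa}$ and $Q\in\mathcal P_{S_{\kappa'}}$ with $\kappa\ne\kappa'$.

If $P$ and $Q$ lie in the same block, then $\langle a_Pa_Q\rangle=0$ by the second identity of Lemma 1. Otherwise $a_Q$ does not depend on the last-layer block containing $P$, and the first identity gives the same conclusion. By Eq. (9), the kernels are uncorrelated, so

$$
\mathrm{Var}\Big[\sum_\kappa k^{(\kappa)}\Big]=\sum_\kappa\mathrm{Var}[k^{(\kappa)}].
$$

This corrects the covariance stated in Appendix B.3 of Ref. [5] for two subsystems in the same block. The scaling conclusions drawn there are unaffected.
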